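\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=175mm,top=20mm,bottom=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

\begin{frontmatter}

\title{Saturated optimal two-level partial profile designs for every choice set size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An optimal two-level choice design for $n$ factors needs at least $n/(m-1)$ choice sets of size $m$. We show that this bound is attained for every $m\ge3$. Apart from finitely many values for each $m$, we determine the profile strengths at which it is attained for some $n$. Under the broader main effects model, with strength less than $n$, we prove that retaining full information needs at least $2n/(m-1)$ choice sets. This number suffices exactly when the first bound is attained.
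\end{abstract}

\end{frontmatter}

\section{Introduction}

In a discrete choice experiment a respondent is shown $N$ choice sets and picks one of the $m$ profiles in each. A profile fixes the levels of $n$ two-level factors, and the aim is to estimate how these factors influence the choice. Complete profiles are hard to compare when $n$ is large, so a partial profile design lets only $\rho$ factors vary inside any one choice set. These are the active factors of the set, and $\rho$ is the profile strength. Every choice set is one more question to be answered, and so one wants an optimal design with $N$ as small as possible. Throughout, a design is called optimal if its information matrix for the main effects is scalar and reaches the trace bound recalled in Section 2.

Optimal paired designs of this kind were given by \citet{GGHS}, and \citet{MD} found smaller ones from weighing matrices. The latter authors pass to larger choice sets by means of generators, which leaves $N$ unchanged. They pass to the broader main effects model, where two factor interactions may be present, by adjoining the complement design, which doubles $N$. Their designs therefore have $N\ge n$ and $N\ge 2n$ respectively, however large $m$ is. A count of degrees of freedom gives only $N\ge n/(m-1)$, and we call an optimal design \emph{saturated} if equality holds. The closest earlier result known to us is Corollary 3.2 of \citet{Ma}. It gives saturated designs for full profiles ($\rho=n$) when $m$ is the order of a Hadamard matrix and $N$ is a power of two. For other work on full profiles see \citet{DDS} and \citet{SCD}, and for the related blocked main effects plans see \citet{SD}.

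We show that both constructions of \citet{MD} can be improved by the factor $m-1$, for every $m\ge3$, and that the resulting designs are the smallest possible. Put
\[
e=\begin{cases}1&\text{if } m\equiv0\pmod 4,\\ 2&\text{if } m\equiv2\pmod 4,\\ m&\text{if $m$ is odd.}\end{cases}
\]
For $\rho$ large in terms of $m$, a saturated design of strength $\rho$ exists for some $n$ if and only if $e(m-1)$ divides $\rho$ (Theorem \ref{th:all}). This assumes nothing about Hadamard matrices, and for $m\le20$ it holds for every $\rho$. When $m\not\equiv1\pmod4$ and one suitable Hadamard matrix exists, we also find exactly which large $n$ occur, leaving aside odd $N$ when $m\equiv 2\pmod 4$ is a sum of two squares (Theorem \ref{th:spectrum}). The bound is approached within a factor $1+\varepsilon$ when $\gcd(n,\rho)$ is large, provided that $\rho/\gcd(n,\rho)$ is bounded or that $n$ is large in terms of $\rho$ (Theorem \ref{th:near}). Under the broader model with $\rho<n$, we prove that $N\ge2n/(m-1)$, and that equality is possible exactly when a saturated design exists (Theorem \ref{th:broad}).

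Section 2 fixes the notation and states the results that we quote. The main effects model is treated in Section 3 and the broader model in Section 4.

\section{Set-up and the information matrix}

We use the multinomial logit model with equally attractive options and code the levels as $\pm1$. The $p$-th choice set is an $m\times n$ sign matrix $X_p$ whose rows are its profiles. A design in $\mathcal D_{N,n,m,\rho}$ has $N$ distinct choice sets, each with $m$ distinct profiles and at most $\rho$ nonconstant columns. Write $J$ for an all-ones matrix and $\one$ for an all-ones vector, and put
\[
P=I_m-J/m,\qquad U_p=PX_p,\qquad G_p=U_p'U_p .
\]
Let $U$ be the $mN\times n$ matrix with block rows $U_1,\dots,U_N$. By Section 2 of \citet{MD}, the information matrix under the main effects model is $C=G/(2^nNm)$, where
\begin{equation}\label{eq:G}
G=U'U=\sum_p G_p=\frac1m\sum_{\{s,t\}}(s-t)(s-t)'.
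\end{equation}
The last sum runs over the component pairs, that is, over the pairs of profiles within each choice set.

Let $\Omega$ be the set of sign vectors of length $m$ whose entries sum to $0$ or $\pm1$. Put $\kappa=m$ for even $m$ and $\kappa=(m^2-1)/m$ for odd $m$. Every sign vector $\omega$ has $\omega'P\omega\le\kappa$, with equality exactly when $\omega\in\Omega$. Hence $\tr G\le N\rho\kappa$, which is Lemma 3.2 of \citet{MD}. We call a design \emph{optimal} if $G$ is scalar and reaches this bound. Equivalently, each $X_p$ has $\rho$ columns in $\Omega$, its other columns are constant, and
\begin{equation}\label{eq:opt}
G=r\kappa I_n,\qquad r=N\rho/n .
\end{equation}
Each factor is then active in exactly $r$ choice sets, so $r$ is an integer. Such a design is universally optimal, and in particular $A$-, $D$- and $E$-optimal. The levels of the inactive factors do not affect $G$.

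\begin{lemma}\label{le:rank}
Let $X_1,\dots,X_N$ be $m\times n$ sign matrices, each with $\rho\ge1$ columns in $\Omega$ and the other columns constant, and suppose that $G$ is scalar. Then $N\ge n/(m-1)$. If equality holds, then $\rho=r(m-1)$, any two rows of any $X_p$ differ in exactly $r\kappa/2$ places, and $G_1,\dots,G_N$ are distinct.
\end{lemma}

\begin{proof}
The columns of $U$ are orthogonal, have squared length $r\kappa$, and lie in the column space of $I_N\otimes P$. That space has dimension $N(m-1)$, which gives the bound. In the case of equality the columns are a basis of it, so $UU'=r\kappa(I_N\otimes P)$. The difference of two rows of $X_p$ equals the difference of the same rows of $U_p$, and thus has squared length $2r\kappa$. Finally, $G_pG_q=0$ for $p\ne q$, whereas $G_p^2\ne0$.
\end{proof}

Thus distinctness of the profiles and of the choice sets is automatic when we construct a saturated design. Two saturated designs with the same $m$ and $\rho$, placed on disjoint sets of factors, form another one, which we call their direct sum.

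A weighing matrix $W(\nu,k)$ is a $\nu\times\nu$ matrix $W$ with entries $0,\pm1$ and $WW'=kI$. Call a positive integer \emph{$\nu$-admissible} if it is a square when $\nu$ is odd, and a sum of two squares when $\nu\equiv2\pmod4$. There is no condition when $4\mid\nu$. We quote two existence results. The first is due to Geramita, Wallis and Eades; see \citet[Chapter 7]{GS}, or \citet[Theorem 3.3 and Corollaries 3.3, 3.5 and 3.6]{Gh}.

\begin{lemma}\label{le:W}
Fix $k\ge1$. A $W(\nu,k)$ exists for every sufficiently large $\nu$ for which $k$ is $\nu$-admissible. If $k$ is a sum of three squares, a skew-symmetric $W(\nu,k)$ exists for every sufficiently large multiple $\nu$ of $4$.
\end{lemma}

The second is the theorem of \citet{GK} on full orthogonal designs, in the case where all variables occur equally often.

\begin{lemma}\label{le:OD}
Fix $u\ge1$. For every sufficiently large $t$ there are matrices $O_1,\dots,O_u$ of order $2^tu$ with entries $0,\pm1$, exactly one of which is nonzero in each position, such that $O_iO_i'=2^tI$ and $O_iO_j'+O_jO_i'=0$ for $i\ne j$.
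\end{lemma}

\section{Saturated designs under the main effects model}

In this section $m\ge3$ and $v=m-1$. We first find necessary conditions, and then give constructions that match them. Parts (b) and (c) below follow the method of \citet{BR}.

\begin{theorem}\label{th:nec}
Suppose that $\mathcal D_{N,n,m,\rho}$ contains a saturated design, and let $r=\rho/(m-1)$.
\begin{itemize}
\item[(a)] The strength $\rho$ is divisible by $e(m-1)$.
\item[(b)] If $m$ is even, then $r$ is $N$-admissible. If moreover $m\equiv2\pmod4$ and $N$ is odd, then $m$ is a sum of two squares.
\item[(c)] If $m$ is odd, then $m$ is $N$-admissible.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{le:rank}, $r\kappa/2$ is an integer. For odd $m$ this forces $m\mid r$. The three Hamming distances among three sign vectors have an even sum, so $r\kappa/2$ is even. For $m\equiv2\pmod4$ this forces $2\mid r$, and (a) follows.

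Write $\langle x\rangle^k$ for the rational quadratic form with matrix $xI_k$. The four-square theorem and identity give $\langle x\rangle^4\cong\langle1\rangle^4$ for every rational $x>0$. By determinants and Witt cancellation, a positive integer $x$ with $\langle x\rangle^k\cong\langle1\rangle^k$ is therefore $k$-admissible. The columns of $U$ and of $I_N\otimes\one_m$ together form an orthogonal basis of $\mathbb Q^{mN}$, so
\begin{equation}\label{eq:form}
\langle r\kappa\rangle^n\perp\langle m\rangle^N\cong\langle1\rangle^{mN}.
\end{equation}

Let $m$ be even. Multiplying \eqref{eq:form} by $m$ gives $\langle r\rangle^n\perp\langle1\rangle^N\cong\langle m\rangle^{mN}$. If $4\mid mN$, then $\langle r\rangle^n\cong\langle1\rangle^n$, and $r$ is $N$-admissible because $n\equiv\pm N\pmod4$. Otherwise $m\equiv2\pmod4$ and both $N$ and $n$ are odd. Determinants then show that $r$ is a square. Hence $\langle m\rangle^{mN}\cong\langle1\rangle^{mN}$, and $m$ is a sum of two squares.

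Let $m$ be odd. Then $n$ is even, so $m^N$ is a square by \eqref{eq:form}. In particular $N$ is even if $m\equiv3\pmod4$. Thus $4\mid n$ in every case, and cancellation gives $\langle m\rangle^N\cong\langle1\rangle^N$.
\end{proof}

For the construction we turn a group of $m-1$ factors in a choice set into a square circulant matrix. Label the profiles of a choice set by $\mathbb Z_v\cup\{\infty\}$, with $\infty$ last. For $\omega\in\Omega$, let $D(\omega)$ be the $m\times v$ matrix with entries $\omega_{x-y}$ in position $(x,y)$ and $\omega_\infty$ in position $(\infty,y)$, where $x,y\in\mathbb Z_v$. All its columns lie in $\Omega$. This cyclic development is familiar from supersaturated designs \citep{Ng}. Put
\[
E=\begin{pmatrix}I_v-\theta J\\ -m^{-1/2}\one'\end{pmatrix},\qquad \theta=\frac{1-m^{-1/2}}{v}.
\]
Then $E'\one=0$ and $E'E=I_v$, so that $EE'=P$. The $v\times v$ matrix
\[
Q(\omega)=E'D(\omega)
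\]
is a nonzero circulant, and $EQ(\omega)=PD(\omega)$. Its negative is $Q(-\omega)$. Its transpose is $Q(\omega^*)$, where $\omega^*_x=\omega_{-x}$ and $\omega^*_\infty=\omega_\infty$. Hence $\mathcal Q=\{Q(\omega):\omega\in\Omega\}$ is a commuting set of matrices that is closed under negation and transposition.

An \emph{array} of order $N$, weight $r$ and norm $\Gamma$ is an $N\times N$ block matrix $Y$ with blocks in $\mathcal Q\cup\{0\}$, having $r$ nonzero blocks in each block row and each block column, such that $YY'=Y'Y=I_N\otimes\Gamma$.

\begin{lemma}\label{le:array}
An array of order $N$ and weight $r$ whose norm is a scalar matrix gives a saturated design in $\mathcal D_{N,Nv,m,rv}$.
\end{lemma}

\begin{proof}
Replace each block $Q(\omega)$ by $D(\omega)$ and each zero block by $v$ constant columns. Every block row becomes a choice set with $rv$ active columns, all in $\Omega$. We have $U=(I_N\otimes E)Y$, so $G=Y'Y$ is scalar. Now apply Lemma \ref{le:rank}.
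\end{proof}

Norms can be added by a doubling that is standard for complementary sequences; compare \citet{GS} and \citet{Cr}.

\begin{lemma}\label{le:sum}
Given arrays $Y_i$ of order $N_i$, weight $r_i$ and norm $\Gamma_i$ for $i=1,2$, there is an array of order $2N_1N_2$, weight $r_1+r_2$ and norm $\Gamma_1+\Gamma_2$.
\end{lemma}

\begin{proof}
Regard the $Y_i$ as matrices over the commutative ring of circulants, and form $S=Y_1\otimes I_{N_2}$ and $T=I_{N_1}\otimes Y_2$ over that ring. Both $S$ and $S'$ commute with both $T$ and $T'$. Therefore
\[
Y=\begin{pmatrix}S&T\\-T'&S'\end{pmatrix}
\]
satisfies $YY'=Y'Y=I\otimes(\Gamma_1+\Gamma_2)$. It has $r_1+r_2$ nonzero blocks in each block row and column, and they lie in $\mathcal Q$.
\end{proof}

It remains to make the norm scalar. We first find a solution with integer multiplicities, and then add copies of the complete family to make them nonnegative. This idea is due to \citet{Wi} and \citet{GJ}.

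\begin{lemma}\label{le:family}
For every sufficiently large multiple $r$ of $e$ there are $\omega_1,\dots,\omega_r\in\Omega$, not necessarily distinct, such that $\sum_iQ(\omega_i)Q(\omega_i)'$ is scalar. If $m$ is an odd prime power, this holds for every positive multiple $r$ of $e$.
\end{lemma}

\begin{proof}
It suffices that the $m$ rows of $D=(D(\omega_1),\dots,D(\omega_r))$ be equidistant. For then $DD'$ is a linear combination of $I$ and $J$, and $\sum_iQ(\omega_i)Q(\omega_i)'=E'DD'E$ is scalar.

Let $\mathcal A$ consist of the subsets of $\mathbb Z_v$ of size $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$. For $A\in\mathcal A$ let $\omega_A\in\Omega$ be $+1$ on $A$ and $-1$ elsewhere, including at $\infty$. For $d\ne0$ let $\Delta_A(d)$ count the ordered pairs in $A$ with difference $d$. In $D(\omega_A)$, row $\infty$ is at distance $|A|$ from each other row, and rows $x$ and $x+d$ are at distance $2|A|-2\Delta_A(d)$. So a family that uses $\omega_A$ with multiplicity $c_A$ has equidistant rows exactly when
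\begin{equation}\label{eq:df}
2\sum_A c_A\Delta_A(d)=\sum_A c_A|A|\qquad\text{for all }d\ne0 .
\end{equation}
If all $c_A=1$, the columns of $D$ represent each pair $\pm\omega$ in $\Omega$ exactly $v$ times. By symmetry, \eqref{eq:df} holds in this case.

We claim that \eqref{eq:df} has a solution in integers, possibly negative, with $\sum c_A=e$. Given such a solution, take a large multiple $t$ of $e$. The multiplicities $(t)_A$ and $(t+c_A)_A$ give families of sizes $t|\mathcal A|$ and $t|\mathcal A|+e$. These sizes have greatest common divisor $e$, so unions of copies of the two families realize every large multiple of $e$.

To prove the claim, write $[d]$ for the sum of the indicator functions of $d$ and of $-d$ on $\mathbb Z_v\setminus\{0\}$. Then $\Delta_A$ is the sum of $[x-y]$ over the unordered pairs $\{x,y\}$ in $A$. Let $\mathcal L$ be the group of all integer combinations of the $\Delta_A$ in which the coefficients of the sets of each size add up to zero. We show that
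\begin{equation}\label{eq:lattice}
[d]\equiv[1]\pmod{\mathcal L}\qquad\text{for all }d\ne0 .
\end{equation}
This is trivial for $v\le3$, so let $v\ge4$. Then $2\le\lfloor m/2\rfloor\le v-2$. Given distinct $x,x',y,y'$, choose a set $A_0$ of $\lfloor m/2\rfloor-2$ further points. Adjoin to $A_0$ the pairs $\{x,y\}$, $\{x',y\}$, $\{x,y'\}$, $\{x',y'\}$ in turn, and give the four sets the coefficients $1,-1,-1,1$. This shows that
\[
[x-y]-[x'-y]-[x-y']+[x'-y']\in\mathcal L .
\]
Taking $(x,x',y,y')=(1,-1,0,-d)$ gives $[d+1]\equiv[d-1]$ for $2\le d\le v-2$. Hence, for $1\le d\le v-1$, we have $[d]\equiv[1]$ if $d$ is odd and $[d]\equiv[2]$ if $d$ is even. If $v$ is odd, then $[2]=[v-2]\equiv[1]$. If $v$ is even, one of the two sizes in $\mathcal A$ is an even number $2j$, and $1\le j\le v/2-1$. Take a set $A$ with $j$ odd and $j$ even elements, and a set $A'$ with $j-1$ odd and $j+1$ even elements. They contain $j^2$ and $j^2-1$ unordered pairs with odd difference. So $0\equiv\Delta_A-\Delta_{A'}\equiv[1]-[2]$, and \eqref{eq:lattice} is proved.

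Now choose $A_1,\dots,A_e\in\mathcal A$ and an integer $\lambda$ as follows. For even $m$, take any $e$ sets and put $\lambda=em/4$. For $m=2k+1$, take $k+1$ sets of size $k$ and $k$ sets of size $k+1$, and put $\lambda=k(k+1)$. In both cases
\[
\sum_i|A_i|=2\lambda,\qquad \sum_i\binom{|A_i|}{2}=\frac{\lambda(v-1)}2 .
\]
Thus $\sum_i\Delta_{A_i}$ is a sum of $\lambda(v-1)/2$ terms $[d]$. So is the constant function $\lambda$, because $\lambda$ is even whenever $v$ is even. By \eqref{eq:lattice} the two functions differ by an element of $\mathcal L$. Adding its coefficients to those of our $e$ sets gives integers $c_A$ with $\sum c_A=e$, $\sum c_A|A|=2\lambda$ and $\sum c_A\Delta_A=\lambda$. This proves the claim.

Finally, let $m$ be an odd prime power and $\alpha$ a primitive element of $\mathbb F_m$. Identify $\infty$ with $0$ and $x\in\mathbb Z_v$ with $\alpha^x$. Take any $\omega\in\Omega$ and use its $m$ additive translates. Row $\xi$ of $D$ then lists the values $\omega(\beta\xi+c)$ with $\beta\ne0$ and $c\in\mathbb F_m$. The affine group is doubly transitive, so the rows are equidistant. This gives $r=m$, and repetition gives the multiples of $m$.
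\end{proof}

We can now prove the existence theorem for arbitrary choice set sizes.

\begin{theorem}\label{th:all}
For every $m\ge3$ there are integers $\rho_0(m)$ and $K(m)$ with the following property. For $\rho\ge\rho_0(m)$, a saturated design with choice sets of size $m$ and strength $\rho$ exists for some $n$ if and only if $e(m-1)\mid\rho$. In that case $\mathcal D_{N,(m-1)N,m,\rho}$ contains one for every sufficiently large multiple $N$ of $K(m)$. If $m$ is an odd prime power, one can take $\rho_0(m)=1$.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{th:nec}(a). For sufficiency, apply Lemma \ref{le:family} with $r=\rho/v$. Let the distinct vectors of the family be $\omega_1,\dots,\omega_u$, with multiplicities $k_1,\dots,k_u$, and note that $u\le2^m$. By Lemma \ref{le:W}, all the matrices $W(\nu,k_i)$ exist when $\nu$ is a large multiple of $4$. Each $W(\nu,k_i)\otimes Q(\omega_i)$ is an array of weight $k_i$ and norm $k_iQ(\omega_i)Q(\omega_i)'$. Repeated use of Lemma \ref{le:sum} combines them into an array of order $2^{u-1}\nu^u$, weight $r$ and scalar norm. Lemma \ref{le:array} turns this into a saturated design.

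The orders obtained from $\nu$ and $\nu+4$ have greatest common divisor $2^{3u-1}$. Direct sums therefore give all large multiples of $2^{3u-1}$, and $K(m)=8^{2^m}$ will do.
\end{proof}

\begin{exmp}
Let $m=5$. The subsets $\{0,1\}$, $\{0,1\}$, $\{0,2\}$, $\{0,1,2\}$, $\{0,1,2\}$ of $\mathbb Z_4$ have total size $12$ and cover each nonzero difference $6$ times, so they satisfy \eqref{eq:df}. Combining the five arrays of order one by Lemma \ref{le:sum} gives a saturated design in $\mathcal D_{16,64,5,20}$. The generator method needs at least $64$ choice sets here.
\end{exmp}

We next ask which values of $N$ occur. The following lemma multiplies the strength of a saturated design.

\begin{lemma}\label{le:prod}
Suppose that $\mathcal D_{N_0,n_0,m,\rho}$ contains a saturated design. Let $bN_0=\nu_1+\dots+\nu_j$, where $\nu_i\le b$ and a weighing matrix $W_i=W(\nu_i,k)$ exists for each $i$. Then $\mathcal D_{bN_0,bn_0,m,k\rho}$ contains a saturated design.
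\end{lemma}

\begin{proof}
Take the direct sum of $b$ copies of the design, with centred matrix $U^0$. List the first choice sets of copies $1,\dots,b$, then the second choice sets of copies $1,\dots,b$, and so on. Any $b$ consecutive sets in the list belong to different copies. Put
\[
U=\bigl(\operatorname{diag}(W_1,\dots,W_j)\otimes I_m\bigr)U^0 .
\]
Each block row of $U$ is a signed sum of $k$ block rows of $U^0$ from different copies. Since $\Omega=-\Omega$, it equals $PX$ for a sign matrix $X$ with $k\rho$ columns in $\Omega$ and the others constant. Also $U'U=k(U^0)'U^0$ is scalar, so Lemma \ref{le:rank} applies.
\end{proof}

\begin{theorem}\label{th:spectrum}
Let $m\ge3$ be congruent to $0$, $2$ or $3$ modulo $4$, and suppose that there is a Hadamard matrix of order $m$, $2m$ or $m+1$ respectively. Let $N$ be sufficiently large in terms of $m$ and $\rho$. If $m\equiv2\pmod4$ and $m$ is a sum of two squares, suppose also that $N$ is even. Then $\mathcal D_{N,(m-1)N,m,\rho}$ contains a saturated design if and only if conditions (a)--(c) of Theorem \ref{th:nec} hold.
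\end{theorem}

\begin{proof}
Only sufficiency remains. We first give saturated designs with $r=e$, having $N_0$ choice sets, say. The first two are standard, and the first is the starting point of \citet{Ma}.

\emph{Case 1: $m\equiv0\pmod4$.} Delete the constant column of a normalized Hadamard matrix of order $m$. This gives $N_0=1$.

\emph{Case 2: $m\equiv2\pmod4$.} Normalize a Hadamard matrix of order $2m$ so that its first two columns are $(\one',\one')'$ and $(\one',-\one')'$. The other $2m-2$ columns sum to zero on each half of the rows. The two halves give $N_0=2$.

\emph{Case 3: $m\equiv3\pmod4$.} Delete the first row and column of a normalized Hadamard matrix of order $m+1$. The remaining columns $\eta_0,\dots,\eta_v$ have sum $-1$ and mutual inner products $-1$. So they lie in $\Omega$, and $\eta_i'P\eta_j=(m+1)(\delta_{ij}-1/m)$. The $m\times v$ matrices $F_0=(\eta_0,\dots,\eta_0)$ and $F_1=(\eta_1,\dots,\eta_v)$ therefore satisfy
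\[
F_0'PF_0+vF_1'PF_1=(m^2-1)I_v,\qquad F_0'PF_1=F_1'PF_0 .
\]
Since $v\equiv2\pmod4$, it is a sum of three squares. By Lemma \ref{le:W} there is a skew-symmetric $W=W(N_0,v)$ for every large multiple $N_0$ of $4$. Put
\[
U=I_{N_0}\otimes PF_0+W\otimes PF_1 .
\]
The diagonal of $W$ is zero, so each block row describes a choice set with $mv$ active columns, all in $\Omega$. The cross terms in $U'U$ cancel because $W+W'=0$, and $U'U=(m^2-1)I$. This is a saturated design with $r=m$.

Now write $\rho=e(m-1)k$. The values of $N$ allowed by the hypotheses and by (b) and (c) are the multiples of a number $\delta\in\{1,2,4\}$. In Case 1, $\delta=1$ if $k$ is a square, $\delta=2$ if $k$ is any other sum of two squares, and $\delta=4$ otherwise. In Case 2, $N$ must be even, and $2k$ is a sum of two squares exactly when $k$ is. So $\delta=2$ for such $k$, and $\delta=4$ otherwise. In Case 3, $\delta=4$.

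In every case $k$ is $\nu$-admissible for all multiples $\nu$ of $\delta$. By Lemma \ref{le:W} we can fix such a $\nu$ for which $W(\nu,k)$ and $W(\nu+\delta,k)$ both exist. Every large multiple of $\delta$ is a sum of terms $\nu$ and $\nu+\delta$. Hence Lemma \ref{le:prod} gives a saturated design of strength $\rho$ whenever $N$ is a large common multiple of $N_0$ and $\delta$. In Cases 1 and 2 we have $N_0\mid\delta$, and the proof is complete. In Case 3 we obtain all large multiples of $N_0$ and all large multiples of $N_0+4$. Direct sums then give all large multiples of $4$.
\end{proof}

\begin{exmp}\label{ex:3}
Let $m=3$, $n=8$ and $\rho=6$, for which \citet{MD} use $8$ choice sets. Case 3 gives the following design with $4$ choice sets. Levels are written as $0$ and $1$, and $*$ marks an inactive factor.
\[
W=\begin{pmatrix}0&1&1&0\\-1&0&0&1\\-1&0&0&-1\\0&-1&1&0\end{pmatrix},\qquad
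d=\begin{array}{lll}
(\texttt{110000**},&\texttt{001010**},&\texttt{000101**})\\
(\texttt{1111**00},&\texttt{0100**10},&\texttt{1000**01})\\
(\texttt{11**1111},&\texttt{01**0001},&\texttt{10**0010})\\
(\texttt{**110011},&\texttt{**011000},&\texttt{**100100})
\end{array}
\]
\end{exmp}

Table \ref{tb} spells out Theorem \ref{th:spectrum} for small choice sets.

\begin{table}[ht]
\centering
\caption{Conditions for a saturated design with $n=(m-1)N$. They are always necessary, and for given $\rho$ they are sufficient when $N$ is large.}\label{tb}
\begin{tabular}{|c|c|l|}
\hline
$m$ & Strength & Number of choice sets\\ \hline
3 & $6\mid\rho$ & $4\mid N$\\
4 & $3\mid\rho$ & $\rho/3$ is $N$-admissible\\
6 & $10\mid\rho$ & $N$ is even and $\rho/5$ is $N$-admissible\\
7 & $42\mid\rho$ & $4\mid N$\\
8 & $7\mid\rho$ & $\rho/7$ is $N$-admissible\\ \hline
\end{tabular}
\end{table}

\begin{remark}
Every $m$ with $3\le m\le20$ is an odd prime power or is covered by Theorem \ref{th:spectrum}. For these $m$, Theorem \ref{th:all} therefore holds with $\rho_0(m)=1$. To prove this for all $m$ would be to prove the Hadamard conjecture. Indeed, if $4\mid m$ and $\rho=m-1$, then $r=1$, and the active columns of any one choice set together with $\one$ form a Hadamard matrix. We do not know whether Theorem \ref{th:spectrum} extends to $m\equiv1\pmod4$, or to the odd values of $N$ that it excludes.
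\end{remark}

When no saturated design exists, one can often come close by deleting factors from a slightly larger one. Every choice set must lose the same number of active factors. To arrange this we substitute matrices into an orthogonal design, as \citet{Wa} did to construct Hadamard matrices.

\begin{lemma}\label{le:full}
For every $u\ge1$ there is a multiple $M$ of $4$ with the following property. Suppose that the real square matrices $Q_1,\dots,Q_u,Q_1',\dots,Q_u'$ all commute and that $\sum_iQ_iQ_i'=cI$ with $c>0$. Then there is an $M\times M$ block matrix $Y$, with every block among the $\pm Q_i$ and $\pm Q_i'$, such that $YY'=Y'Y$ is scalar.
\end{lemma}

\begin{proof}
Define a block matrix $R_i$ with block rows and columns indexed by $\{0,1\}^u$. If $\xi$ and $\zeta$ differ in coordinate $i$ alone, its $(\xi,\zeta)$ block is $Q_i$ for $\xi_i=0$ and $Q_i'$ for $\xi_i=1$. Its other blocks are zero. The $R_i$ are symmetric, they commute, and $R_i^2=I\otimes Q_iQ_i'$.

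Let $H=H_0\otimes I$, where $H_0$ is a Hadamard matrix of order $2^u$. As $R_i$ has a single block $Q_i$ or $Q_i'$ in each block column, every block of $HR_i$ is $\pm Q_i$ or $\pm Q_i'$. Take $O_1,\dots,O_u$ from Lemma \ref{le:OD} with $t\ge2$, and put $Y=\sum_iO_i\otimes HR_i$. Then
\[
YY'=(I\otimes H)\Bigl(\sum_{i,j}O_iO_j'\otimes R_iR_j\Bigr)(I\otimes H')=2^{t+u}cI .
\]
Since $Y$ is square, $Y'Y=YY'$. So $M=2^{t+u}u$ has the required property.
\end{proof}

\begin{theorem}\label{th:near}
Fix $m\ge3$ and $0<\varepsilon<1$. For $1\le\rho\le n$ write $g=\gcd(n,\rho)$, $\rho=ga$ and $n=gb$. There is an optimal design in $\mathcal D_{N,n,m,\rho}$ with
\[
\frac{n}{m-1}\le N\le(1+\varepsilon)\frac{n}{m-1},
\]
and with $G_1,\dots,G_N$ distinct, in each of the following situations:
\begin{itemize}
\item[(i)] $g$ is sufficiently large in terms of $m$, $\varepsilon$ and $a$, and $b\ge a$ is arbitrary;
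\item[(ii)] $g$ is sufficiently large in terms of $m$ and $\varepsilon$, and $b$ is sufficiently large in terms of $a$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that we have a saturated design whose factors fall into $\gamma$ classes of size $b$, such that each choice set has exactly $a$ active factors in each class, and that $g\le\gamma\le(1+\varepsilon)g$. It has $N=\gamma b/v$ choice sets, which lies in the required range, and $rv=\gamma a$. Keep only $g$ of the classes. Then \eqref{eq:opt} still holds, and each choice set has $\rho$ active columns, all in $\Omega$.

Two profiles of a choice set differed in $r\kappa/2>\gamma a/2$ places, and the set has lost $(\gamma-g)a<\gamma a/2$ active factors. So its profiles remain distinct. If $G_p=G_q$ for some $p\ne q$ after the deletion, then no eigenvalue of $2G_p$ exceeds $r\kappa$. As $G_p$ has rank at most $v$, taking traces gives $2ga\kappa\le vr\kappa=\gamma a\kappa$, which is false. It is therefore enough to construct the saturated design with its classes.

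(i) Fix one family $\omega_1,\dots,\omega_{r_0}$ from Lemma \ref{le:family}, depending only on $m$. Let $Z$ be the cyclic shift matrix of order $b$. For $\sigma\in\{\pm1\}^a$ put $Z_\sigma=\sum_{j=1}^a\sigma_jZ^j$. This matrix has $a$ entries $\pm1$ in each row and column, and $\sum_\sigma Z_\sigma Z_\sigma'=2^aaI$. Apply Lemma \ref{le:full} to the $2^ar_0$ matrices $Z_\sigma\otimes Q(\omega_i)$. We obtain a matrix $Y$ for which $M$ depends only on $m$ and $a$.

If $H_h$ is a Hadamard matrix of order $h$, then $H_h\otimes Y$ is an array of order $hMb$, weight $hMa$ and scalar norm. The factors of the resulting saturated design are indexed by triples $(j,x,y)$ with $1\le j\le hM$, $x\in\mathbb Z_b$ and $y\in\mathbb Z_v$. For fixed $j$ and $y$, each choice set has exactly $a$ active factors among the $b$ values of $x$. So we have $\gamma=hMv$ classes of the required kind.

The numbers $2^i12^j$ are orders of Hadamard matrices. The ratio of consecutive numbers of this form tends to $1$, because $\log12/\log2$ is irrational. Hence we can choose $h$ with $g\le hMv\le(1+\varepsilon)g$ as soon as $g$ is large in terms of $Mv$ and $\varepsilon$.

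(ii) Use the construction in (i) with $a=b=1$, so that $M$ depends only on $m$. It gives a saturated full profile design with $N_0=hM$ choice sets and $\gamma$ factors, where $g\le\gamma\le(1+\varepsilon)g$. Fix a multiple $\nu$ of $4$, depending only on $a$, for which $W(\nu,a)$ and $W(\nu+4,a)$ exist. If $b\ge\nu(\nu+4)$, then $bN_0$ is a sum of terms $\nu$ and $\nu+4$, since $4\mid N_0$. Apply Lemma \ref{le:prod} with $k=a$, and let the $b$ copies of each original factor form a class. Each new choice set is built from $a$ different copies, so it has exactly $a$ active factors in each class.
\end{proof}

\begin{remark}
By (i), for fixed $m$ the least number of choice sets is $(1+o(1))\,n/(m-1)$ whenever $n\to\infty$ with $\rho/n$ fixed. This includes full profiles. Some condition on $g$ is unavoidable: $r=Na/b$ must be an integer, so $g=1$ forces $N\ge n$. The constants in Theorems \ref{th:all} and \ref{th:near} are large, and we have not tried to reduce them.
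\end{remark}

\section{Smallest designs under the broader main effects model}

We now allow two factor interactions as nuisance parameters, and $m\ge2$ is arbitrary. Let $B_{(1)}$ and $B_{(2)}$ be the contrast matrices of the main effects and of the two factor interactions, and let $\Lambda$ be the information matrix for the treatment effects. As in Section 4 of \citet{MD}, the information matrix for the main effects is
\[
2^{-n}\bigl\{B_{(1)}\Lambda B_{(1)}'-B_{(1)}\Lambda B_{(2)}'[B_{(2)}\Lambda B_{(2)}']^-B_{(2)}\Lambda B_{(1)}'\bigr\}.
\]
We call a design optimal under the broader model if this matrix is scalar and still reaches the trace bound of Section 2, as it does in the construction of that paper. The subtracted matrix is nonnegative definite, and it vanishes exactly when $B_{(1)}\Lambda B_{(2)}'=0$. So a design is optimal under the broader model if and only if it is optimal under the main effects model and
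\begin{equation}\label{eq:broad}
\sum_{\{s,t\}}(s_h-t_h)(s_ks_l-t_kt_l)=0\qquad\text{for all }h,k,l .
\end{equation}
The equations with $k=l$ are included because they hold trivially.

For a factor $l$, split the last sum in \eqref{eq:G} as $G=G_l^++G_l^-+G_l^0$. The three terms come from the component pairs with $s_l=t_l=1$, with $s_l=t_l=-1$ and with $s_l\ne t_l$ respectively.

\begin{lemma}\label{le:split}
Condition \eqref{eq:broad} holds if and only if $G_l^+=G_l^-$ for every factor $l$.
\end{lemma}

\begin{proof}
For a component pair put $x=(s-t)/2$ and $z=(s+t)/2$, and let $\tau_{hkl}$ be the sum of $x_hx_kz_l$ over all component pairs. The $(h,k)$ entry of $G_l^+-G_l^-$ is $4\tau_{hkl}/m$. Since $s_ks_l-t_kt_l=2(x_kz_l+x_lz_k)$, condition \eqref{eq:broad} says that $\tau_{hkl}=-\tau_{hlk}$. This certainly holds if $\tau=0$. Conversely, $\tau$ is symmetric in its first two indices, so \eqref{eq:broad} gives
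\[
\tau_{hkl}=-\tau_{hlk}=-\tau_{lhk}=\tau_{lkh}=\tau_{klh}=-\tau_{khl}=-\tau_{hkl}.
\]
Hence $\tau=0$.
\end{proof}

\begin{theorem}\label{th:broad}
Let $m\ge2$ and $\rho<n$. A design in $\mathcal D_{N,n,m,\rho}$ that is optimal under the broader model has
\[
N\ge\frac{2n}{m-1}.
\]
Such a design with $N=2n/(m-1)$ exists if and only if there is a saturated design with the same $n$, $m$ and $\rho$.
\end{theorem}

\begin{proof}
Fix a choice set $p$ and a factor $l$ that is inactive in it. By symmetry we may suppose that its level there is $+1$. Then $G_l^+=G_p+R$, where $R$ is the nonnegative definite contribution of the other choice sets. By \eqref{eq:opt} and Lemma \ref{le:split},
\begin{equation}\label{eq:half}
r\kappa I=2G_p+2R+G_l^0 .
\end{equation}
So no eigenvalue of $G_p$ exceeds $r\kappa/2$. But $G_p$ has trace $\rho\kappa$ and rank at most $m-1$. Therefore $2\rho\le r(m-1)$, and the bound follows from $r=N\rho/n$.

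Suppose that equality holds. Then every $G_p$ is $r\kappa/2$ times the orthogonal projection onto a space $L_p$ of dimension $m-1$. This space is spanned by the differences of the profiles in set $p$. With $l$ and $R$ as above, \eqref{eq:half} gives
\[
y'G_l^0y=0\quad\text{and}\quad y'Ry=0\qquad\text{for all }y\in L_p .
\]
Let $q\ne p$. If $l$ is active in set $q$, the first equation shows that $L_p$ is orthogonal to $s-t$ for all profiles $s,t$ of set $q$ with $s_l\ne t_l$. These differences span $L_q$, so $L_p\perp L_q$. If $l$ is inactive in set $q$ and has the same level there as in set $p$, then $G_q$ is one of the terms of $R$. The second equation again gives $L_p\perp L_q$.

Group the choice sets according to their sets of active factors. If $p$ and $q$ lie in different groups, some factor is inactive in $p$ and active in $q$, and so $L_p\perp L_q$. In each group choose one inactive factor, and keep the choice sets in which it takes its more frequent level, breaking a tie arbitrarily. We have kept at least $N/2=n/(m-1)$ choice sets, and their spaces $L_p$ are mutually orthogonal. By dimension, exactly $n/(m-1)$ sets were kept and their spaces span $\mathbb R^n$. Their matrices $G_p$ thus add up to $(r\kappa/2)I$, so they form a saturated design.

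The converse is the construction in Theorem 4.2 of \citet{MD}. Adjoin to a saturated design its complement, with all levels reversed. This doubles $G$ and makes $G_l^+=G_l^-$ for every $l$. The $2n/(m-1)$ choice sets are distinct. Indeed, complementation preserves each $G_p$, these matrices are distinct by Lemma \ref{le:rank}, and a set with an inactive factor differs from its own complement.
\end{proof}

\begin{corollary}
Let $m\ge3$ and $\rho<n$. The least number of choice sets in a design that is optimal under the broader model is exactly $2n/(m-1)$ whenever Theorem \ref{th:all} or Theorem \ref{th:spectrum} supplies a saturated design. It lies between $2n/(m-1)$ and $2(1+\varepsilon)n/(m-1)$ under either hypothesis of Theorem \ref{th:near}.
\end{corollary}

\begin{proof}
The first statement and the lower bound follow from Theorem \ref{th:broad}. For the upper bound, adjoin the complement to the design of Theorem \ref{th:near}. Its matrices $G_p$ are distinct, so the last paragraph of the preceding proof applies.
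\end{proof}

\begin{exmp}
The design of Example \ref{ex:3} together with its complement is optimal in $\mathcal D_{8,8,3,6}$ under the broader model, and no design with fewer choice sets is. The construction of \citet{MD} uses $16$. For $m=2$ and $\rho<n$, on the other hand, Theorem \ref{th:broad} shows that their design with $2n$ pairs, built from a $W(n,\rho)$, cannot be made smaller.
\end{exmp}

\begin{remark}
The hypothesis $\rho<n$ cannot be dropped. The rows of a Hadamard matrix of order $n$ and their negatives form a single choice set that is optimal under the broader model \citep{Ma}, and there $N=2n/m$. That value corresponds to the classical bound of $2n$ runs for designs of resolution IV \citep{We,Mar}. Theorem \ref{th:broad} shows that one inactive factor in each choice set raises the bound for optimal designs to $2n/(m-1)$.
\end{remark}

\end{document}
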